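# Label Complexity of GCNs for Node Classification under a Shared Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for adversarially robust Graph Convolutional Networks (GCNs) let the attacker perturb the graph afresh for each node. An actual attacker, and the usual training objective, perturb it once for all nodes. We ask how many random labels are needed to determine the test error under this shared attack. For a fixed architecture and accuracy, the node-wise error needs only a constant number. We prove that the shared error of ReLU GCNs needs half of the graph: accuracy $\eta$ on $n$ nodes has worst-case label complexity $(\frac12-\widetilde\Theta(\eta))n$. The lower bound holds for every estimator and one fixed two-layer network with three hidden units. It covers every $\ell_r$ attack, the hinge, logistic, ramp and zero-one losses, and the task of choosing the better of two networks. For binary linear GCNs we prove a dichotomy. A convex loss needs $n^{1-c(\eta)}$ labels, where $c(\eta)>0$ must tend to zero with $\eta$, and a non-convex loss needs $\Theta(n)$. With three classes, even a linear GCN with cross-entropy needs $\Theta(n)$ labels.

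## 1 Introduction

Semi-supervised node classification assumes that a few labeled nodes reveal how a model performs on the rest of the graph. Wen et al. (2025) study this assumption for GCNs whose node features are adversarially perturbed. Their bounds concern an average of node-wise worst cases, $\sum_i\max_{\widetilde X}\ell_i$. Their training objective, equation (5) of that paper, is the worst case of an average, $\max_{\widetilde X}\sum_i\ell_i$. We call the second quantity the *shared* error.

Without message passing the two errors coincide. On a graph they differ, because a perturbation that hurts one neighbor may help another. The shared error is the damage that one attack can do. This raises a question that, to our knowledge, has not been studied:

> *How many labels are needed to estimate the shared test error of a GCN, or to select a GCN that makes it small?*

Since the shared attacker is weaker, one might expect an easier statistical problem. However, its success depends on whether the labels of many nodes can be attacked consistently. This is a global property of the labeling, and it can remain hidden until the training set is as large as the test set. Our contributions are as follows.

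- We show that the label complexity of ReLU GCNs has a sharp threshold at label rate $1/2$. At that rate, the ordinary adversarial training error is uniformly consistent. At any smaller fixed rate, no estimator is consistent on all graphs, even for one fixed network.
- We show that removing the activation changes the answer. For binary Simple Graph Convolution (SGC) with a convex loss, a polynomially small fraction of the labels suffices on every graph, with no degree assumption.
- We show that this improvement is lost for every non-convex Lipschitz margin loss, and for cross-entropy with three classes.

Table 1: Worst-case number of labels for small fixed accuracy $\eta$, as $n\to\infty$.

| Model | Loss | Node-wise error | Shared error |
|---|---|---|---|
| SGC, two classes | convex | $O(1)$ | $n^{1-c(\eta)}$ |
| SGC, two classes | non-convex | $O(1)$ | $\Theta(n)$ |
| SGC, three classes | cross-entropy | $O(1)$ | $\Theta(n)$ |
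| ReLU GCN, depth $\ge2$ | convex or not | $O(1)$ | $(\frac12-\widetilde\Theta(\eta))n$ |

## 2 Related Work

**Robust generalization of GCNs.** Wen et al. (2025) bring transductive Rademacher analysis (El-Yaniv & Pechyony, 2009; Esser et al., 2021) to the node-wise adversarial loss. Sun & Lin (2024) and Liang et al. (2026) give robust PAC-Bayesian bounds in which each sample is a whole graph. All of these risks are averages of per-sample terms, and the bounds are governed by the capacity of the class. Our lower bounds hold for classes with one or two members.

**Shared attacks.** Schuchardt et al. (2021) use the fact that one perturbation must serve all targets to obtain stronger *collective* certificates; see also Chen et al. (2024). Mafi et al. (2026) solve a label-free relaxation of the attack on a linearized GCN. These works study computation rather than label complexity.

**Sublinear estimation.** The closest techniques come from property testing. Sparse linear equations give $\Omega(n)$ query lower bounds for constraint satisfaction (Bogdanov et al., 2002), and Yoshida (2011) relates constant-query approximation in bounded degree to linear programming. Local algorithms yield sublinear ones (Parnas & Ron, 2007), including for flows in sparse networks (Csóka, 2010). Local statistics can be estimated from sampled vertices (Klusowski & Wu, 2018). We use these ideas, and the encoding of Boolean constraints by ReLUs familiar from Katz et al. (2017). The new points are the exact constant $1/2$, its attainment by a fixed GCN under a continuous attack, and the classification for SGC.

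## 3 Notations and Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $\phi(t)=\max\{t,0\}$, and $r^*$ for the conjugate of $r\in[1,\infty]$. Matrix norms are entrywise. Positive constants $c,C$ may depend on the loss, the architecture and the parameters $\varepsilon,r,B,\omega,p$ below. They never depend on $n$, $m$, the accuracy, the graph or the labels. "W.h.p." means with probability $1-o(1)$ as $n\to\infty$.

**Preliminaries.** A graph has a nonnegative weight matrix $A\in\mathbb R^{n\times n}$ with no zero row, and features $X\in\mathbb R^{n\times d}$ with entries in $[-B,B]$. We use the random-walk filter $P=D^{-1}A$. Directed graphs are allowed, but for Lipschitz losses all our lower bounds also hold with $A$ symmetric (Appendix A). For $\varepsilon>0$, the attack set $\mathcal B_r^\varepsilon(X)$ consists of all $\widetilde X$ with $\|\widetilde x_i-x_i\|_r\le\varepsilon$ for every $i$.

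Fix a depth $L$ and the layer widths. As in Wen et al. (2025, Appendix B), $\mathcal F$ consists of the networks

$$H^{(0)}=X,\qquad H^{(l)}=\phi(PH^{(l-1)}W^{(l)}),\qquad f(A,X)=PH^{(L-1)}W^{(L)}\in\mathbb R^n,$$

with $\|W^{(l)}\|_2,\|W^{(l)}\|_p\le\omega$. We identify a network with its weights.

Labels are $y_i\in\{\pm1\}$ unless stated otherwise. The loss $\ell:\mathbb R\to\mathbb R_+$ is nonincreasing and satisfies $\ell(-t)>\ell(t)$ for all $t>0$. It is either Lipschitz or the zero-one loss $\mathbb 1\{t\le0\}$. Outputs are uniformly bounded, so all losses that occur lie in a fixed interval $[0,b]$. For $T\subseteq[n]$, the node-wise and shared errors are

$$\widetilde{\mathcal L}_T(f)=\frac1{|T|}\sum_{i\in T}\max_{\widetilde X\in\mathcal B_r^\varepsilon(X)}\ell\big(y_if(A,\widetilde X)_i\big),\qquad
\mathcal C_T(f)=\max_{\widetilde X\in\mathcal B_r^\varepsilon(X)}\frac1{|T|}\sum_{i\in T}\ell\big(y_if(A,\widetilde X)_i\big).$$

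The training set $S$ is a uniformly random $m$-subset of $[n]$. The test set is its complement $U$, of size $u=n-m$. An estimator sees $A$, $X$, $S$ and the labels on $S$. It may be randomized and has unlimited computation.

**Definition 3.1** (Label complexity). For a set $\mathcal H$ of networks, $m_\eta(\mathcal H,n)$ is the least $m$ such that every attributed graph on $n$ nodes admits an estimator $\widehat{\mathcal C}$ with

$$\Pr\Big[\sup_{f\in\mathcal H}|\widehat{\mathcal C}(f)-\mathcal C_U(f)|\le\eta\Big]\ge\frac23\qquad\text{for every labeling.}$$

Minimizing such an estimate selects a network within $2\eta$ of the best in $\mathcal H$.

## 4 Main Results

### 4.1 General Analysis: Half of the Labels Suffice

**Theorem 4.1.** *Let $\ell$ be Lipschitz and $m\le u$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$-E\ \le\ \mathcal C_S(f)-\mathcal C_U(f)\ \le\ b\Big(1-\frac mu\Big)+E,\qquad E=C\sqrt{\frac{\log(2m/\delta)}m}.$$

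*For the zero-one loss, the same holds on any fixed finite set of networks.*

**Remark 4.2.** The proof, in Appendix B, uses only that the losses are bounded and Lipschitz in the weights. It therefore covers SGC, Residual GCN, GCNII and multi-class losses too. For $\widetilde{\mathcal L}$ it gives the same bound without the term $b(1-m/u)$, which explains the node-wise column of Table 1. With few labels, the shared training error is thus a valid upper estimate of the test error, but it may be too pessimistic. We show next that this bias cannot be corrected.

### 4.2 General Analysis: Half of the Labels Are Necessary

**Theorem 4.3.** *Suppose that $L\ge2$, $d\ge2$, all hidden widths are at least $3$, and $B\ge8\varepsilon$. There are two fixed networks $f,f'\in\mathcal F$ with the following property. Fix $\tau\in(0,\frac14]$ and put $\eta=c\tau/\log^2(1/\tau)$. For all large $n$ and all $m\le(\frac12-\tau)n$, there is an attributed graph on which:*

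1. *every estimator of $\mathcal C_U(f)$, for some labeling, errs by more than $\eta$ with probability at least $\frac12-o(1)$;*
2. *every rule for choosing between $f$ and $f'$, for some labeling, chooses a network whose shared test error exceeds the other's by more than $\eta$ with probability at least $\frac12-o(1)$.*

**Corollary 4.4.** *Under these assumptions, for a Lipschitz loss, small $\eta$ and $n\ge n_0(\eta)$,*

$$\Big(\frac12-C\eta\log^2\frac1\eta\Big)n\ \le\ m_\eta(\mathcal F,n)\ \le\ \Big(\frac12-c\eta\Big)n.$$

*The same bounds hold for $m_\eta(\{f\},n)$, including for the zero-one loss.*

**Remark 4.5.** The proofs are in Appendix C. The attacker must solve a system of parity equations whose right-hand sides are labels. We choose its density so that half of the equations lie exactly at the satisfiability threshold. The training equations are then linearly independent and reveal nothing about consistency, whereas the test equations are overdetermined. In one scenario $\mathcal C_U(f)=\widetilde{\mathcal L}_U(f)$, and in the other it is smaller by a constant. Below label rate $1/2$, one cannot even tell whether the node-wise error is attainable.

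**Remark 4.6.** Wen et al. (2025) recommend low feature dimension, small weight norms, a normalized filter and moderate depth. Theorem 4.3 holds with all four: $d=2$, any $\omega>0$, the random-walk filter and $L=2$. The norm bound affects the constant in $\eta$, but not the location of the threshold.

## 5 Label Complexity for GCN Variants

SGC (Wu et al., 2019) removes the activations, which gives the class $\mathcal F_{\rm lin}=\{P^LXW:\|W\|_2\le\omega\}$. In Wen et al. (2025, Remark 5.2), this improves a factor in the generalization bound. Under a shared attack it can change the order of the label complexity.

**Binary SGC with a convex loss.** This case includes the hinge and logistic losses.

**Proposition 5.1.** *Let $\ell$ be convex and Lipschitz. For small $\eta$ and $n\ge n_0(\eta)$,*

$$n^{1-C\eta}\ \le\ m_\eta(\mathcal F_{\rm lin},n)\ \le\ n^{1-\exp(-C\eta^{-2}\log(1/\eta))}.$$

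**Remark 5.2.** The proof is in Appendix D. Here the attack maximizes a supermodular function. We approximate its value, for all labelings at once, by an average of functions that each depend on boundedly many labels. The estimator reweights those functions whose labels have all been observed.

**Binary SGC with a non-convex loss.** This case includes the ramp loss.

**Proposition 5.3.** *Let $\ell$ be Lipschitz and not convex, and let $B$ be large enough in terms of $\ell,\varepsilon,\omega$. There are $f\in\mathcal F_{\rm lin}$ and $\eta_0>0$ such that $m_{\eta_0}(\{f\},n)\ge cn$ for all large $n$.*

**SGC with three classes.** The output is now $t\in\mathbb R^3$, and the loss is $\log\sum_ke^{t_k}-t_y$.

**Proposition 5.4.** *Let $d\ge3$, $r=\infty$ and $B\ge\varepsilon$. There are a three-class SGC $f$ and $\eta_0>0$ such that $m_{\eta_0}(\{f\},n)\ge cn$ for all large $n$.*

**Remark 5.5.** Both proofs are in Appendix E. Propositions 5.1 and 5.3 give a dichotomy for Lipschitz losses and large $B$: binary SGC needs $o(n)$ labels at every accuracy if and only if the loss is convex. Contraction arguments use only the Lipschitz constant and cannot detect this. The change from two classes to three parallels that from minimum cut to three-terminal cut (Dahlhaus et al., 1994).

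## 6 Conclusion

Moving the maximum outside the sum weakens the attacker, yet raises the worst-case label complexity of a ReLU GCN from a constant to half of the nodes. A few labels still certify an upper bound on the shared test error. They do not determine its value or identify the better of two models. Binary SGC with a convex loss avoids the linear cost, and adding ReLUs, a non-convex loss or a third class restores it.

## A Auxiliary Results

**Sampling.** Suppose a function $F$ of a $k$-subset changes by at most $a$ when one element is replaced. Exposing a uniform subset one element at a time, Azuma's inequality gives

$$\Pr[|F-\mathbb EF|>t]\le2\exp\big(-t^2/(2ka^2)\big).\tag{1}$$

Also, $u\,\mathcal C_U\le n\,\mathcal C_{[n]}\le u\,\mathcal C_U+mb$, so

$$|\mathcal C_U-\mathcal C_{[n]}|\le bm/n.\tag{2}$$

**Two-point argument.** Call two laws on labelings *indistinguishable* if, w.h.p. over $S$, they induce the same law on the labels in $S$. Any test between them has average error at least $\frac12-o(1)$. Suppose that under the two laws $\mathcal C_U(f)$ lies w.h.p. in two fixed sets more than $2\eta$ apart. An $\eta$-accurate estimate would identify the law. Hence every estimator, for some labeling, errs by more than $\eta$ with probability at least $\frac12-o(1)$.

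**Random parity equations.** We use Theorem 1.1 and Corollary 1.2 of Ayre et al. (2020, arXiv numbering). The threshold is due to Dubois & Mandler (2002).

**Lemma A.1.** *Consider a matrix over $\mathbb F_2$ with $N$ columns and $\mathrm{Poisson}(aN/3)$ independent uniform rows of weight three. Let $\rho$ be the largest root in $[0,1]$ of $\rho=1-e^{-a\rho^2}$, and put*

$$\Lambda(a)=a\rho^2-\tfrac23a\rho^3-\rho,\qquad a_*=\inf\{a:\Lambda(a)>0\}\approx2.75.$$

*If $a<a_*$, the rows are linearly independent w.h.p. If $a>a_*$, the number of rows minus the rank is $(\Lambda(a)+o(1))N$ w.h.p.*

For $a\ge2.7$ we have $\rho>0.8$, and implicit differentiation gives $\Lambda'(a)=\rho^3/3>1/6$. Thus $\Lambda(a)\ge(a-a_*)/6$ for $a>a_*$.

Given $M$, let $N=\lceil3M/(2a_*)\rceil$ and draw independent uniform triples $e_1,\dots,e_M\subseteq[N]$. A *codeword* is a vector $(\prod_{j\in e_i}s_j)_{i\in[M]}$ with $s\in\{\pm1\}^N$. The *planted* law is uniform on codewords. The *null* law is uniform on $\{\pm1\}^M$.

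**Lemma A.2.** *Fix $\tau\in(0,\frac14]$ and let $\beta=c\tau/\log(1/\tau)$. Let $J_0,J_1\subseteq[M]$ be independent of the triples and of the words below, with $|J_0|\le(1-\tau)M/2$ and $|J_1|\ge(1+\tau)M/2$ w.h.p. Then, w.h.p. as $M\to\infty$:*

1. *the planted and null laws agree on $J_0$;*
2. *a null word differs from every codeword in at least $\beta M$ positions of $J_1$;*
3. *a word drawn from either law has $M/2+o(M)$ positive entries.*

*Proof.* The number of rows minus the rank cannot decrease when rows are added. We may therefore compare with Lemma A.1 at $a=(1\mp\tau/2)a_*$. The rows in $J_0$ are linearly independent w.h.p., which proves (1).

The rows in $J_1$ have rank at most $|J_1|-\tau M/10$ w.h.p. A null word is then within distance $\beta M$ of a codeword on $J_1$ with probability at most $2^{(H(\beta)-\tau/10)M}$, where $H$ is binary entropy. For small $c$ we have $H(\beta)\le\tau/20$, which proves (2).

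Entries with different triples are pairwise independent uniform signs, and two triples coincide with probability $o(1)$. Chebyshev's inequality proves (3). ∎

By averaging, we can fix the triples so that these conclusions hold w.h.p. over the remaining randomness. We always do so.

To encode one equation, put $\Sigma=s_1+s_2+s_3+s_4+2s_5$. When all $s_j$ are signs, $\Sigma$ is even, and

$$\Sigma=0\text{ for some }s_5\in\{\pm1\}\iff s_4=-s_1s_2s_3.\tag{3}$$

**Layered graphs.** A layered graph has levels $V_0,\dots,V_L$ and a sink. For $l\ge1$, the rows of $P$ indexed by $V_l$ are supported on $V_{l-1}$. The sink and the nodes of $V_0$ point only to the sink. We call $V_0$ the *inputs* and $V_L$ the *readers*. Each reader has its own intermediate nodes, and its output depends only on the inputs below it.

Every non-reader has the same output as the sink, which depends only on the sink's features. We label all non-readers alike, so one perturbation of the sink maximizes all their losses. Unused inputs pad the graph to any desired size.

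To make $A$ symmetric, give each edge $i\to j$ with $i\in V_l$ the weight $\lambda^lP_{ij}$ in both directions, and give the sink a loop of weight $1/\lambda$. As $\lambda\to0$, the random-walk filter tends to $P$. For a Lipschitz loss, all errors converge uniformly over splits and labelings, so the lower bounds carry over.

## B Proof of Theorem 4.1 [Upper Bound]

Fix $f$, and let $T$ be a uniform $m$-subset of $U$. The maximum of an average is at most the average of the maxima, so $\mathcal C_U\le\mathbb E[\mathcal C_T\mid U]$. Losses are nonnegative, so $m\,\mathcal C_T\le u\,\mathcal C_U$, and therefore $\mathcal C_T-\mathcal C_U\le b(1-m/u)$. Since $T$ and $S$ have the same law,

$$0\le\mathbb E\mathcal C_S-\mathbb E\mathcal C_U\le b(1-m/u).$$

Replacing one element of a $k$-set changes its shared error by at most $b/k$. By (1), each of $\mathcal C_S$ and $\mathcal C_U$ deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/(2b^2)}$. A union bound handles finite classes.

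Since $P$ is stochastic and the features and weights are bounded, each output is $C$-Lipschitz in the weights, uniformly over graphs and perturbations. For Lipschitz $\ell$, the same is true of every $\mathcal C_T$. A union bound over a $1/m$-net of size $(Cm)^C$ completes the proof. ∎

## C Proofs of Theorem 4.3 and Corollary 4.4 [Lower Bound]

**Step 1: the networks.** Let

$$h(x)=\theta\big(\phi(x_1)+\phi(-x_1)-\phi(x_2)\big),\qquad h'(x)=-\theta\phi(x_2).$$

Put $f=P^{L-1}h(PX)$ and $f'=P^{L-1}h'(PX)$, with $h,h'$ applied to each row. The three first-layer activations are nonnegative, so later layers can pass them on using positive multiples of the identity. Hence $f,f'\in\mathcal F$ for a small constant $\theta>0$.

In a layered graph, the output of $f$ at a reader can be any convex combination of values of $h$ at convex combinations of inputs. We use three kinds of input, with all unlisted feature coordinates zero.

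- A *spin* has features $(0,-\varepsilon)$. Its perturbed first coordinate is $\varepsilon s$, for any $s\in[-1,1]$.
- A *reference* has features $(\varepsilon,-\varepsilon)$. Its perturbed first coordinate is $2\varepsilon s$, for any $s\in[0,1]$.
- An *anchor* has features $(0,8\varepsilon)$. Under perturbation, $h$ ranges over a closed subinterval of $\theta\varepsilon[-9,-6]$. Write its value as $-\mu(1+\nu)$, where $\mu>0$ is constant, $\nu$ ranges over $[-\nu_0,\nu_0]$, and $\nu_0\le1/5$.

At a convex combination of perturbed spins and references, the second coordinate is nonpositive. There $h=\theta|x_1|$ and $h'=0$.

**Step 2: one equation.** Take three shared spins $s_1,s_2,s_3$, two private spins $s_4,s_5$, and a private reference $s_6$. Put $Z=6-\sum_{j=1}^6|s_j|\ge0$. By Step 1 we can build the following readers, each with its own anchor. Their outputs are listed up to fixed positive factors $\theta_1,\theta_2,\theta_3$.

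- A *parity* reader has label $+1$ and output $|\Sigma|-\frac14\cdot\frac{1+\nu}{1+\nu_0}$.
- An *integrality* reader has label $-1$ and output $\sum_{j=1}^6|s_j|-\frac{23}4\cdot\frac{1+\nu}{1-\nu_0}$.
- A *secret* reader has label $y$ and output $|s_4+s_6|-(1+\nu)$.

In these units, their margins (label times output) are at least $|\Sigma|-\frac14$, $Z-\frac14$ and $-1-\nu_0$, respectively.

Suppose $s_1,s_2,s_3$ are signs and $y=s_1s_2s_3$. Set $s_4=-y$ and $s_6=1$, and choose $s_5$ by (3). With the anchors at the appropriate endpoints, the three margins simultaneously reach their minima $-\frac14$, $-\frac14$ and $-1-\nu_0$.

Now take any perturbation. Let $\hat s_j$ be the sign of $s_j$, with ties rounded to $+1$, and suppose $y\ne\hat s_1\hat s_2\hat s_3$. We claim that one of the margins is at least $\frac14$.

If the first two are smaller, then $|\Sigma|<\frac12$ and $Z<\frac12$. Rounding changes $\Sigma$ by at most $2Z<1$. The rounded value is even, so it is zero, and (3) gives $\hat s_4=y$. Consequently $|s_4+s_6|-1$ is within $Z$ of $|y+1|-1=y$. The third margin is then at least $1-\frac12-\frac15>\frac14$, which proves the claim.

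A violated equation therefore leaves one of its readers short of its worst-case loss by at least

$$\kappa=\min_{j\le3}\big[\ell(-\theta_j/4)-\ell(\theta_j/4)\big]>0.$$

**Step 3: the graph.** Let $R=\lceil\log_2(8/\tau)\rceil$ and $M=\lfloor c_1n/R\rfloor$, for a small constant $c_1$. Create $N$ shared spins. For each triple $e_i$, attach the construction of Step 2 with one secret reader, $R$ parity readers and $R$ integrality readers. This uses $O(RM)$ nodes. The sink has features $(0,8\varepsilon)$, and all non-readers have label $+1$. The $M$ secret labels follow either the planted law or the null law.

Let $J_0$ be the set of equations whose secret reader lies in $S$. Let $J_1$ be the set of equations having a reader of each of the three kinds in $U$. A given set of $R$ nodes lies in $S$ with probability at most $2^{-R}\le\tau/8$. Hence

$$\mathbb E|J_0|\le(\tfrac12-\tau)M,\qquad \mathbb E|J_1|\ge(\tfrac12+\tfrac34\tau)M.$$

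By (1), the hypotheses of Lemma A.2 hold. In particular, the two laws are indistinguishable.

Under the planted law, Step 2 gives one perturbation that is worst for all nodes. Under the null law, w.h.p. the rounding of every perturbation violates at least $\beta M$ equations in $J_1$. Put $g=\kappa\beta M/n\ge c\tau/\log^2(1/\tau)$. Then, w.h.p.,

$$\mathcal C_U(f)=\widetilde{\mathcal L}_U(f)\quad\text{(planted)},\qquad \mathcal C_U(f)\le\widetilde{\mathcal L}_U(f)-g\quad\text{(null)}.\tag{4}$$

The worst-case loss of a node depends only on its kind and label. By Lemma A.2(3) and (1), $\widetilde{\mathcal L}_U(f)$ is within $o(1)$ of the same deterministic number under both laws. The two-point argument proves part 1 for every $\eta\le g/3$.

**Step 4: selection.** Under $f'$, each reader depends only on its own anchor. Hence $\mathcal C_U(f')=\widetilde{\mathcal L}_U(f')$.

Non-readers have worst-case loss $\ell(-9\theta\varepsilon)$ under both networks. The total node-wise losses of $f$ and $f'$ therefore differ by $O(RM)$, and this difference is deterministic up to $o(n)$.

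We adjust the difference using extra readers, each reading one private input with features $(8\varepsilon,2\varepsilon)$. At such a reader, $f\ge\theta\varepsilon$ and $f'\le-\theta\varepsilon$ under every perturbation. Label $+1$ thus favors $f$ by a fixed positive amount, and label $-1$ favors $f'$ by a fixed positive amount. Replacing padding by $O(RM)$ such readers, which fit when $c_1$ is small, we obtain w.h.p. under both laws

$$\mathcal C_U(f')=\widetilde{\mathcal L}_U(f)-g/2+o(1).$$

The argument of Step 3 still applies to this graph. By (4), $f'$ is better by $g/2-o(1)$ under the planted law, and $f$ is better by at least that much under the null law. The laws are indistinguishable, which proves part 2. ∎

*Proof of Corollary 4.4.* For the lower bound, apply Theorem 4.3 with $\tau=C\eta\log^2(1/\eta)$. For the upper bound, take $m=\lceil(\frac12-\tau)n\rceil$ with $\tau=\eta/(8b)$. Then $b(1-m/u)\le4b\tau=\eta/2$, and Theorem 4.1 shows that $\mathcal C_S$ is a suitable estimator. ∎

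## D Proof of Proposition 5.1 [SGC, Convex Loss]

**Lemma D.1.** *Let $Q$ be an $n\times n$ stochastic matrix, and let $g_i^{\pm}:[0,1]\to[0,1]$ be convex and $1$-Lipschitz. Put*

$$V(y)=\max_{s\in[0,1]^n}\frac1n\sum_ig_i^{y_i}\big((Qs)_i\big).$$

*For $\eta\le\frac12$ there are an integer $k\le\exp(C\eta^{-2}\log(1/\eta))$ depending only on $\eta$, sets $\Gamma_i\subseteq[n]$, and functions $\varphi_i$ with $|\varphi_i|\le C$, such that*

$$\Big|V(y)-\frac1n\sum_{i=1}^n\varphi_i(y_{\Gamma_i})\Big|\le C\eta\qquad\text{for every }y.$$

*Each $\Gamma_i$ has at most $k$ elements, and each node belongs to at most $k$ of these sets.*

*Proof.* By convexity we may restrict $s$ to $\{0,1\}^n$. Let $q=\lceil\eta^{-2}\rceil$.

*Sparse rows.* For each $i$, draw $j(i,1),\dots,j(i,q)$ independently from row $i$ of $Q$. Let $\widehat Q$ have these empirical distributions as its rows. For fixed $s\in\{0,1\}^n$ and $z\in\{\pm1\}^n$, Hoeffding's inequality gives

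$$\Pr\big[\langle z,(\widehat Q-Q)s\rangle>\eta n\big]\le e^{-2n}<4^{-n}.$$

We can therefore fix the draws so that $\|(\widehat Q-Q)s\|_1\le\eta n$ for all Boolean $s$. The value $\widehat V$ defined with $\widehat Q$ is within $\eta$ of $V$ for every $y$.

*Sparse columns.* We use the degree reduction of Papadimitriou & Yannakakis (1991). Give each pair $(i,a)\in[n]\times[q]$ a variable $x_{i,a}$, and group the pairs by $j(i,a)$. On each group, place a multigraph of maximum degree at most an absolute constant $d_0\geq1$, in which every subset $T$ of at most half the group has at least $|T|$ outgoing edges. Such expanders exist in every size. For Boolean $x$, define

$$F(x)=\sum_iq\,g_i^{y_i}\Big(\frac1q\sum_ax_{i,a}\Big)-\sum_{\text{edges }vv'}|x_v-x_{v'}|.$$

Switching the minority $T$ of a group to the majority value loses at most $|T|$ in the first sum and saves at least $|T|$ in the second. Some maximizer is thus constant on each group, and $\max F=nq\widehat V$.

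*A concave extension.* Following Lovász (1983), put $\overline F(x)=\int_0^1F(\mathbb 1\{x>t\})\,dt$ on $[0,1]^{nq}$. This has the same maximum as $F$. The edge terms keep their form, and the $i$-th term becomes

$$G_i(x)=q\,g_i^{y_i}(0)+\sum_{a=1}^qc_{i,a}\,x_{i,(a)},\qquad c_{i,a}=q\Big[g_i^{y_i}\big(\tfrac aq\big)-g_i^{y_i}\big(\tfrac{a-1}q\big)\Big],$$

where $x_{i,(1)}\ge\dots\ge x_{i,(q)}$. The coefficients $c_{i,a}$ lie in $[-1,1]$ and are nondecreasing in $a$. By the rearrangement inequality, $G_i$ is a minimum of affine functions. Hence $\overline F$ is concave. Summing supergradients of its terms, with ties broken in a fixed order, gives a supergradient whose entries are at most $G=1+d_0$ in absolute value.

*Local optimization.* Run projected supergradient ascent from $x^0=0$ with step size $\gamma=\eta/G$. For a maximizer $x^*$,

$$\|x^{t+1}-x^*\|_2^2\le\|x^t-x^*\|_2^2-2\gamma\big(\overline F(x^*)-\overline F(x^t)\big)+\gamma^2G^2nq.$$

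Summing over $0\le t<q$ gives

$$0\le\max F-\frac1q\sum_{t<q}\overline F(x^t)\le\frac{nq}{2\gamma q}+\frac{\gamma G^2nq}2\le G\eta nq.$$

Let $F_i$ be $G_i$ minus half of each edge term, counted once for each endpoint of the form $(i,a)$. Then $\sum_iF_i=\overline F$. Put $\varphi_i=q^{-2}\sum_{t<q}F_i(x^t)\in[-d_0,1]$. The average of the $\varphi_i$ is within $(G+1)\eta$ of $V$.

Join $i$ and $i'$ when an expander edge joins some $(i,a)$ to some $(i',a')$. This graph has degree at most $d_0q$ and does not depend on $y$. Updating block $i$ uses only $y_i$, block $i$ and its neighboring blocks. Thus $\varphi_i$ depends only on the labels in the ball $\Gamma_i$ of radius $q$ about $i$. The lemma follows with $k=(d_0q+1)^q$. ∎

**Upper bound.** Fix a weight vector $w$, and put $Q=P^L$ and $\sigma=\varepsilon\|w\|_{r^*}$. The attacker adds $\sigma(2s_j-1)$ to $\langle x_j,w\rangle$, for any $s\in[0,1]^n$. After rescaling the loss by a constant, $\mathcal C_{[n]}(w)$ has the form in Lemma D.1, with

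$$g_i^{y}(t)=\ell\big(y[(QXw)_i+\sigma(2t-1)]\big).$$

Take $m=\lceil n^{1-1/(2k)}\rceil$. For large $n$,

$$\pi_i:=\Pr[\Gamma_i\subseteq S]\ge\Big(\frac m{2n}\Big)^k\ge2^{-k}n^{-1/2}.$$

The Horvitz–Thompson estimator

$$\widehat{\mathcal C}(w)=\frac1n\sum_i\big(\varphi_i(y_{\Gamma_i})+d_0\big)\frac{\mathbb 1\{\Gamma_i\subseteq S\}}{\pi_i}-d_0$$

has mean $\frac1n\sum_i\varphi_i$. Its coefficients $\varphi_i+d_0$ are nonnegative, so terms with disjoint sets $\Gamma_i$ have nonpositive covariance. Each set meets at most $k^2$ of the sets. The variance is therefore at most $Ck^22^kn^{-1/2}$, which tends to zero.

By (2) and Chebyshev's inequality, $|\widehat{\mathcal C}(w)-\mathcal C_U(w)|\le C\eta$ w.h.p. Apply this on an $\eta$-net of weights, whose size does not depend on $n$. Estimate every other $w$ by its nearest net point, and rescale $\eta$.

**Lower bound.** Fix $w\ne0$. Take zero features and disjoint cliques of size $q$ with self-loops, leaving fewer than $q$ nodes with only a loop. By convexity, a clique with mean label $\bar y$ has shared error

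$$\tfrac12\big(\ell(-\sigma)+\ell(\sigma)\big)+\tfrac12|\bar y|\big(\ell(-\sigma)-\ell(\sigma)\big).$$

For each even $k$, there are two laws on $[-1,1]$ with equal first $k$ moments whose mean absolute values differ by at least $c_0/k$, for an absolute $c_0>0$. This is Lemma 1 of Cai & Low (2011), combined with Bernstein's theorem on approximating $|t|$.

Choose one of these laws. Independently for each clique, draw $\vartheta$ from it and give the clique independent labels of mean $\vartheta$. Since $\mathbb E|\bar y-\vartheta|\le q^{-1/2}$, taking $q=\lceil(4k/c_0)^2\rceil$ separates the two values of $\mathbb E|\bar y|$ by at least $c_0/(2k)$.

Let $m\le n^{1-1/k}$. By the law of large numbers and (2), $\mathcal C_U$ concentrates at two values at least $c/k$ apart. Any $k$ labels in a clique have the same joint law in both cases. Some clique has more than $k$ training nodes with probability at most $n2^q(m/n)^{k+1}=o(1)$. The laws are therefore indistinguishable. Taking $k$ to be an even integer near $c'/\eta$, for a small constant $c'$, completes the proof. ∎

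## E Proofs of Propositions 5.3 and 5.4 [SGC, Linear Lower Bounds]

Fix a linear network on a layered graph. When the loss is convex and $r=\infty$, every shared error is attained with all perturbations at vertices of their cubes. In that case we restrict perturbations to the vertices.

Call a continuous function $\Phi$ of the perturbations of finitely many zero-feature inputs *realizable* if the following holds. For every $\xi>0$, there are finitely many readers with fixed labels whose total loss, maximized over their own additional inputs (anchors), is uniformly within $\xi$ of $\Phi$ plus a constant. Sums of realizable functions are realizable.

**Lemma E.1.** *Consider three shared inputs and finitely many private ones. Write $\varepsilon s_1,\varepsilon s_2,\varepsilon s_3$ for the first coordinates of the shared perturbations. Let $\Phi$ be realizable, and let a secret reader on these inputs have loss $\ell_y$, where $y\in\{\pm1\}$ indexes its label. Suppose there are constants $b_\pm$ and perturbations $\delta^\pm$ such that $\Delta_y=b_y-\Phi-\ell_y$ is nonnegative and:*

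1. *if the shared perturbations are $\delta^{a_1},\delta^{a_2},\delta^{a_3}$ and $y=a_1a_2a_3$, then $\Delta_y=0$ for some private perturbations;*
2. *$\Delta_y=0$ implies $ys_1s_2s_3>0$.*

*Then the network has label complexity at least $cn$ at some accuracy $\eta_0>0$, for all large $n$.*

*Proof.* By compactness, there is $\kappa>0$ with $\Delta_y\ge\kappa$ whenever $ys_1s_2s_3\le0$. Take $\beta$ from Lemma A.2 with $\tau=\frac14$, and realize $\Phi$ within $\xi=\kappa\beta/4$. Attach one copy of this finite construction to each of $M=\lfloor c_1n\rfloor$ triples. Up to a label-independent constant and an error of at most $\xi M$,

$$n\,\mathcal C_{[n]}=\sum_{i=1}^Mb_{y_i}-\min_{\widetilde X}\sum_{i=1}^M\Delta^{(i)}_{y_i},$$

where $\Delta^{(i)}$ refers to the $i$-th copy.

Let $m\le cn\le n/4$. Apply Lemma A.2 with $J_1=[M]$, and with $J_0$ the equations whose secret reader lies in $S$. The two laws are indistinguishable, and the first sum agrees under them up to $o(n)$. The minimum is zero under the planted law and at least $\kappa\beta M$ w.h.p. under the null law.

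The values of $\mathcal C_{[n]}$ are thus separated by $\kappa\beta c_1/2-o(1)$. For small $c$, (2) preserves half of this separation for $\mathcal C_U$. The two-point argument applies. ∎

*Proof of Proposition 5.3.* Let $w=(\omega,0,\dots,0)$ and $\sigma=\omega\varepsilon$. A zero-feature input contributes $\sigma s$, for any $s\in[-1,1]$. We first show that every quadratic form in these spins is realizable.

The loss is not convex. It is not concave either, since it is nonnegative and nonconstant on $\mathbb R$. Its mollifications converge to it, so there are smooth compactly supported densities $\varrho_\pm$ such that $\bar\ell_\pm(t)=\mathbb E_{a\sim\varrho_\pm}\ell(a+t)$ satisfies $\pm\bar\ell_\pm''(0)>0$.

Let $\bar s$ be a convex combination of spins. Consider a reader with label $y$ that gives weight $\alpha\le\frac12$ to $\bar s$ and the remaining weight to its own anchor. By monotonicity, the worst perturbation of the anchor does not depend on $\bar s$. When $B$ is large, we can therefore choose the anchor's features so that the maximized loss is $\ell(a+y\alpha\sigma\bar s)$, for any $a$ in the support of $\varrho_\pm$.

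Fix $\lambda>0$ and one of the two densities. Draw $R=\lceil\lambda/\alpha^2\rceil$ independent offsets $a_j$, and use both labels at each offset. Up to a constant, the total loss is $G(\alpha\sigma\bar s)$, where

$$G(t)=\sum_{j=1}^R\big[\ell(a_j+t)+\ell(a_j-t)-2\ell(a_j)\big].$$

As $\alpha\to0$, $\mathbb EG(\alpha\sigma\bar s)$ tends uniformly to $\lambda\sigma^2\bar\ell_\pm''(0)\bar s^2$. Since $G$ is even and $G(0)=0$,

$$\mathbb E\sup_{|t|\le\alpha\sigma}|G(t)-\mathbb EG(t)|\le\int_0^{\alpha\sigma}\sqrt{R\,\mathbb E\big(\ell'(a+t)-\ell'(a-t)\big)^2}\,dt=o(\alpha\sqrt R)=o(1).$$

Here we used that $\ell'$ is bounded and that translation is continuous in $L^2_{\rm loc}$. Fixing good offsets shows that every real multiple of $\bar s^2$ is realizable. The functions $s_j^2$ and $(s_j+s_k)^2$ span all quadratic forms.

Now take $\Phi=-\Sigma^2-\sum_{j=1}^5(1-s_j^2)$, $\ell_y=\ell(y\sigma s_4)$ and $b_\pm=\ell(-\sigma)$. Then $\Delta_y\ge0$, with equality exactly when all five spins are signs, $\Sigma=0$ and $s_4=-y$. By (3), Lemma E.1 applies with $\delta^\pm=(\pm\varepsilon,0,\dots,0)$. ∎

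*Proof of Proposition 5.4.* Let $W$ be a small positive multiple of the identity on the first three coordinates, and zero elsewhere. A zero-feature input contributes logits $\sigma v$, where $v\in\{\pm1\}^3$ and $\sigma>0$ is constant. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis.

For class $k$, the loss decreases in logit $k$ and increases in the others. An anchor with features $-\varepsilon(\mathbf 1-2\mathbf e_k)$ is therefore moved to zero by its worst perturbation. A class-$k$ reader that gives weight $\alpha$ to a convex combination $\bar v$, and the rest to this anchor, has maximized loss

$$\log3+\alpha\sigma\big\langle\tfrac13\mathbf 1-\mathbf e_k,\bar v\big\rangle+\tfrac16\alpha^2\sigma^2\,\Psi(\bar v)+O(\alpha^3),\qquad \Psi(v)=\|v\|_2^2-\tfrac13\langle v,\mathbf 1\rangle^2.$$

The vectors $\frac13\mathbf 1-\mathbf e_k$ positively span $\mathbf 1^\perp$. Using order $1/\alpha$ readers and letting $\alpha\to0$, we realize $\langle a,v\rangle$ for every $a\perp\mathbf 1$. Using equally many readers of each class, of order $1/\alpha^2$, cancels the linear terms. This realizes every positive multiple of $\Psi(v+v')$.

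Assign each input a type $k\in\{1,2,3\}$. Call it *valid* if $v_{k+1}=1$ and $v_{k+2}=-1$, with indices modulo $3$, and call $v_k$ its spin. For valid inputs of different types, with spins $s,s'$,

$$\Psi(v+v')=-\tfrac23ss'+\text{an affine function of }(s,s').$$

On valid inputs $\langle\mathbf e_k-\mathbf e_{k+1},v\rangle=s-1$, so the affine part can be cancelled. Hence every positive multiple of $-ss'$ agrees on valid inputs with a realizable function.

Give $s_1,\dots,s_5$ type $1$. On signs, $\Sigma^2=8+\sum_{i<j}c_{ij}s_is_j$ with all $c_{ij}>0$. For each pair $i<j$, add private spins $z_{ij},z'_{ij}$ of types $2$ and $3$, and put

$$\Pi=8+\sum_{i<j}c_{ij}\big(s_iz_{ij}+z_{ij}z'_{ij}+z'_{ij}s_j+2\big).$$

The minimum of each bracket over its two new spins is $s_is_j$. Thus $\Pi\ge0$, and its minimum over the new spins is $\Sigma^2$. Every product in $\Pi$ joins different types, so some realizable $\Phi_0$ equals $-\Pi$ on valid inputs. Put

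$$\Phi=\Phi_0-\lambda\sum_{\text{inputs}}(2-v_{k+1}+v_{k+2}),$$

where $k$ is the type of the input and $\lambda>0$. This function is realizable.

The secret reader reads only the input carrying $s_4$. It has class $1$ when $y=+1$ and class $2$ when $y=-1$. On valid inputs its loss is uniquely maximized at $s_4=-y$; call that maximum $b_y$.

There are finitely many configurations, so for large $\lambda$ we have $\Delta_y>0$ whenever some input is invalid. On valid inputs, $\Delta_y\ge0$, with equality exactly when $\Pi=0$ and $s_4=-y$. By (3), Lemma E.1 applies with $\delta^\pm=\varepsilon(\pm1,1,-1)$. ∎

## F Limitations

The results are worst-case statements for weighted graphs, the random-walk filter and a fixed architecture. They do not assert that benchmark graphs are hard. The selection lower bound concerns a prescribed pair of candidates, not learning over the whole norm ball, and we prove no lower bound for Residual GCN or GCNII.

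Two quantitative gaps remain. Corollary 4.4 determines the distance from $1/2$ only up to a factor $\log^2(1/\eta)$. Proposition 5.1 shows that the exponent is below one and tends to one as $\eta\to0$, but does not determine how fast.
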